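# Finite-Memory and Localized System Level Control of Smooth Nonlinear Systems under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho characterized the closed-loop maps of a nonlinear discrete-time plant as the solutions of an operator equation, and showed that approximate solutions give stabilizing controllers. These controllers may need unbounded memory and all-to-all communication, and their stability bound carries a bias. We remove all three limitations for smooth state-space plants under state feedback, bounded disturbances, and small sensor and actuator noise.

We start from any map with incremental $\ell_\infty$ gain $L$ whose bias and residual are sufficiently small in amplitude. It may be discontinuous and need not decay in time or space. From it we construct a finite-memory, localized system level controller. On a $(1-\delta)$ fraction of the disturbance range, its closed loop has incremental gain $(1+\delta)L$ and forgets perturbations exponentially. On bounded-degree graphs with Yu's property A, memory and communication radius are independent of the network size, and we show that property A is necessary for this. On bounded-degree trees and fixed-dimensional grids, for plants with an $M$-Lipschitz derivative, radius $O(M\delta^{-2})$ suffices, and this order is sharp in the worst case.

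## I. Introduction

System level synthesis (SLS) [1] designs the map from disturbances to states and inputs, and then recovers a controller from it. For linear plants, it scales because this map can be restricted to a finite time window and a small neighborhood of each node, at least approximately [2]. For the linear-quadratic regulator, the cost of such restrictions is quantified in [3], [4].

Ho [5] extended SLS to nonlinear plants. A causal operator is an achievable closed-loop map (CLM) exactly when it solves an operator equation. An incrementally stable approximate solution still gives a stabilizing controller if its residual has incremental gain below one. Later work parametrizes the stable closed loops of stable or prestabilized plants [6]–[8]; see the survey [9].

These parametrizations do not say what is lost when memory and communication are limited. Finite-memory CLMs are known for fully actuated polynomial plants [10]. Spatial decay is known for the sensitivity of the zero solution in a class of nonlinear optimal control problems [11]. In [3, Remark 3.11] the nonlinear case is left open, with the observation that perturbation methods are only local. We know of no bound on the cost of locality for a general smooth plant over a whole ball of disturbances.

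The difficulty is that truncating a nonlinear CLM can make the residual small in amplitude while leaving its incremental gain large. We will show that small amplitude is enough. Our results concern smooth plants and bounded perturbations:

1. A Lipschitz CLM, or a sufficiently accurate approximation of one, yields a finite-memory, localized controller with almost the same incremental $\ell_\infty$ gain and with exponential forgetting (Theorems III.2 and IV.1). The constants are uniform over bounded-degree graph families with property A.
2. For a single plant with a globally bounded, uniformly continuous derivative, Ho's small-gain hypothesis in any one $\ell_p$, $1<p\le\infty$, with small bias, yields a finite-memory controller that is incrementally stable without bias in every $\ell_q$ (Theorem IV.3).
3. On a bounded-degree family without property A, localization can increase the gain by an arbitrarily large factor (Theorem V.1). On trees and grids our radius bound has the optimal order in curvature and accuracy (Theorem V.2).

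The construction uses McShane's extension formula [12], smoothing by convolution, and slowly varying averages. The last idea has linear precedents in frozen-time design [13] and in the approximation of quasi-local operators under property A [14]. Unlike finite-memory approximation in the style of [15], it does not assume fading memory.

## II. Preliminaries and Notation

### A. Signals, Plants and Graphs

Let $G$ be a finite connected graph with node set $V$. A plant without network structure is a single node. A *site* is a pair $a=(t,i)\in\mathbb Z\times V$, and
$$\operatorname{dist}((t,i),(t',j))=\max\{|t-t'|,\operatorname{dist}_G(i,j)\}.$$
Signals are indexed by the sites with $t\ge0$. We write $|\cdot|$ for the maximum norm and its induced matrix norm, and put
$$\|w\|=\|w\|_\infty=\sup_a|w_a|,\qquad \|w\|_p=\Big(\sum_a|w_a|^p\Big)^{1/p},\qquad W_R=\{w:\|w\|\le R\}.$$
Lipschitz constants refer to $\|\cdot\|$. An operator is *causal* if its output at time $t$ depends only on inputs at times $\le t$, and *strictly causal* if only on times $<t$. It is *$r$-local* if its output at $a$ depends only on sites within distance $r$ of $a$. Locality thus limits both memory and spatial range.

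Each node has a state in $\mathbb R^n$ and an input in $\mathbb R^m$, and $z=(x,u)$. The parents of $a=(t,i)$ are $P(a)=\{(t-1,j):\operatorname{dist}_G(i,j)\le1\}$. The plant is
$$x_a=f_a(z_{P(a)})+w_a,\qquad\text{or}\qquad x=\mathbf F(z)+w,$$
with $f_a(0)=0$. At time $0$ there are no parents and $f_a=0$. We abbreviate $f_a(z_{P(a)})$ to $f_a(z)$.

**Definition II.1.** Let $\Lambda\ge1$, and let $\omega$ be nondecreasing with $\omega(s)\to0$ as $s\to0$. The plant is *$(\Lambda,\omega)$-regular up to $Z$* if each $f_a$ is $C^1$ and, for $|y|,|y'|\le Z$,
$$|Df_a(y)|\le\Lambda,\qquad |Df_a(y)-Df_a(y')|\le\omega(|y-y'|).$$

Every time-invariant $C^1$ plant is regular up to every finite $Z$, for suitable $\Lambda,\omega$.

**Definition II.2** ([16], in the form of [17]). A graph has *profile* $h$ if, for each $\eta\in(0,1]$, there are probability measures $\pi_i$ on $V$, supported within distance $h(\eta)$ of $i$, with $\|\pi_i-\pi_j\|_1\le\eta$ for adjacent $i,j$. A bounded-degree family has *property A* if its members share a finite profile.

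A single node has profile $0$. Trees have profile $\lceil2/\eta\rceil$: average over the first $\lceil2/\eta\rceil$ positions of the walk that goes from $i$ to a fixed root and stays there. Product measures give $k$-dimensional grids the profile $k\lceil2/\eta\rceil$. Expander families do not have property A [18].

### B. System Level Controllers

Let $\Psi=(\Psi^x,\Psi^u)$ be causal, with $\Psi^x-\mathbf I$ strictly causal. Its *residual* is
$$\Delta[\Psi]=\mathbf F(\Psi)+\mathbf I-\Psi^x .$$
With sensor noise $v$ and actuator noise $d$, the plant and the controller $\mathrm{SL}[\Psi]$ form the loop
$$x=\mathbf F(x,u)+w,\qquad \hat w=x+v-(\Psi^x-\mathbf I)(\hat w),\qquad u=\Psi^u(\hat w)+d. \tag{1}$$
We put $e=(-v,d)$, so that $z=\Psi(\hat w)+e$. If $\Psi$ is $r$-local, the controller stores $r$ past values of $\hat w$ per node and communicates over $r$ hops.

An operator $\mathbf A$ is *$(\gamma,\beta)$-i.f.g. in $\ell_p$* if $\|\mathbf A(w)-\mathbf A(w')\|_p\le\gamma\|w-w'\|_p+\beta$ on $\ell_p$. The two main results of [5] are the following.

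- A causal $\Psi$ is the map $w\mapsto z$ of some causal state feedback if and only if $\Delta[\Psi]=0$. In that case $\mathrm{SL}[\Psi]$ realizes it.
- If $\mathbf F$ and $\Psi$ are i.f.g., and $\Delta[\Psi]$ is $(\gamma,\beta)$-i.f.g. with $\gamma<1$, then (1) has finite $\ell_p$ gain, up to a bias, about each nominal perturbation.

## III. Closed-Loop Maps and Local Solutions

We will work with a weak notion of approximate solution.

**Definition III.1.** Let $L\ge1$. An *$(L,\varepsilon)$-approximate CLM* is a causal map $\Psi$ on $W_1$ such that $\Psi(0)=0$, $\Psi^x-\mathbf I$ is strictly causal, and for all $w,w'\in W_1$,
$$\|\Psi(w)-\Psi(w')\|\le L\|w-w'\|+\varepsilon,\qquad \|\Delta[\Psi](w)\|\le\varepsilon. \tag{2}$$

Other amplitudes $R$ reduce to $R=1$ on replacing $\mathbf F$ by $\mathbf F(R\,\cdot)/R$. Our main result turns such a map into a local one whose residual has small incremental gain and no bias.

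**Theorem III.2.** Fix $L,\Lambda,\omega,n$, a degree bound $D$, a profile $h$, and $\delta\in(0,\frac12]$. There are $r\in\mathbb N$ and $\varepsilon_0>0$, depending only on these data, with the following property.

Let $G$ have degree at most $D$ and profile $h$. Let the plant be $(\Lambda,\omega)$-regular up to $L+1$, and let $\Psi$ be an $(L,\varepsilon)$-approximate CLM with $\varepsilon\le\varepsilon_0$. Then there is a causal $r$-local operator $\tilde\Psi$, with $\tilde\Psi(0)=0$ and $\tilde\Psi^x-\mathbf I$ strictly causal, such that:

- **(a)** $\tilde\Psi$ is $L$-Lipschitz.
- **(b)** $\Delta[\tilde\Psi]$ is $\delta/4$-Lipschitz on $W_{1-\delta/4}$.
- **(c)** For each site $a$ and $w\in W_{1-\delta/4}$, there is $\bar w\in W_1$ that agrees with $w$ within distance $1/\delta$ of $a$ and satisfies $|\tilde\Psi_a(w)-\Psi_a(\bar w)|\le\delta/4$.

If $\omega(s)=Ms$ with $M\ge1$, and $h(\eta)\le c_0/\eta$, one can take
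$$r\le C_0\,\Lambda L^3M\delta^{-2}, \tag{3}$$
where $C_0$ depends only on $c_0$.

*Proof.* See Appendix A.

The operator $\tilde\Psi$ is explicit. We taper the disturbance to zero over a long window, add a small random dither, and apply a Lipschitz version of $\Psi$. We then average over the dither and over the center of the window. The centers move on a much shorter scale than the window length, so the averaged trajectories stay close together and the plant acts almost linearly on them.

## IV. Robust Stability with Finite Memory

We will now close the loop with $\mathrm{SL}[\tilde\Psi]$.

**Theorem IV.1.** In the setting of Theorem III.2, choose $\nu>0$ with $L\omega(\nu)\le\delta/4$ and $(\Lambda+1)\nu\le\delta/4$. Put $C=9L(\Lambda+2)$. Consider two responses of (1) under $\mathrm{SL}[\tilde\Psi]$, with $\|w\|,\|w'\|\le1-\delta$ and $\|e\|,\|e'\|\le\nu$. Then
$$\|z-z'\|\le(1+\delta)L\|w-w'\|+C\|e-e'\|, \tag{4}$$
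and at every site $a$,
$$|(z,\hat w)_a-(z',\hat w')_a|\le C\sup_b\,2^{-\operatorname{dist}(a,b)/(r+1)}\,|(w,e)_b-(w',e')_b|. \tag{5}$$
If $e=0$, then $|z_a-\Psi_a(\bar w)|\le L\delta$, with $\bar w$ as in Theorem III.2(c).

*Proof.* See Appendix B.

By (5), the initial state and every later perturbation of plant or controller are forgotten exponentially, in time and in space. Schur's test then gives a bias-free incremental $\ell_q$ gain of at most $C\sup_a\sum_b2^{-\operatorname{dist}(a,b)/(r+1)}$, for every $q\in[1,\infty]$. This is finite on each graph and uniform over grids of fixed dimension. The last assertion shows that any constraint on $z_a$ that $\Psi$ meets for all $w\in W_1$ is kept up to $L\delta$.

For Lipschitz closed loops, Ho's characterization now takes a stronger form.

**Corollary IV.2.** Let $L\ge1$, and fix a graph and a plant that is regular up to $L+1$. The following are equivalent.

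1. Some causal controller has a CLM that vanishes at $0$ and is $L$-Lipschitz on $W_1$.
2. An $(L,\varepsilon)$-approximate CLM exists for every $\varepsilon>0$.
3. For every $\delta\in(0,\frac12]$, some finite-memory SL controller has a CLM that vanishes at $0$, is $(1+\delta)L$-Lipschitz on $W_{1-\delta}$, and satisfies an estimate of the form (5) there.

*Proof.* See Appendix B.

The robustness theorem of [5] also allows finite $p$. Its hypothesis leads to exponential forgetting as well, although here we do not preserve the gain.

**Theorem IV.3.** Let $G$ be a single node and let the plant be $(\Lambda,\omega)$-regular up to $\infty$. Let $1<p\le\infty$, $L\ge1$ and $0\le\gamma<1$. There is $\beta_0>0$, depending only on $p,n,L,\gamma,\Lambda,\omega$, such that the following holds.

Let $\Psi$ be causal, with $\Psi(0)=0$ and $\Psi^x-\mathbf I$ strictly causal. Suppose that in $\ell_p$ the map $\Psi$ is $(L,\beta)$-i.f.g. and $\Delta[\Psi]$ is $(\gamma,\beta)$-i.f.g., with $\beta\le\beta_0$. Then for every $R>0$ there are a finite-memory SL controller and constants $C,r,\nu>0$ such that (5) holds whenever $\|w\|,\|w'\|\le R$ and $\|e\|,\|e'\|\le\nu$.

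*Proof.* See Appendix B.

**Remark IV.4.** It is necessary to modify $\Psi$. For $x_{t+1}=u_t+w_{t+1}$, the map $\Psi^x=\mathbf I$, $\Psi^u_t=\varepsilon\tanh(2w_t/\varepsilon)$ is a $(2,\varepsilon)$-approximate CLM. Yet $\mathrm{SL}[\Psi]$ gives
$$x_{t+1}=\varepsilon\tanh(2x_t/\varepsilon)+w_{t+1},$$
whose origin is unstable for every $\varepsilon>0$. Read as an uncontrolled plant, this last equation has the $(1,\varepsilon)$-approximate CLM $(\mathbf I,0)$. Hence $\varepsilon_0$ must depend on $\omega$.

**Remark IV.5.** If (2) holds on all of $\ell_\infty$ and $|Df_a|\le\Lambda$ everywhere, the controller of Theorem IV.1 can be chosen, possibly with larger $r$, to keep Ho's global $\ell_\infty$ finite-gain bound with bias as well. See Appendix B.

## V. Applications to Large-Scale Networks

We will show that the graph condition and the rate (3) are both sharp. Say that a causal controller has *range $r$* if $u_{t,i}$ depends on the current state $x_t$ only through nodes within distance $r$ of $i$. It may use all past states freely. Every SL controller built from an $r$-local map has range $r$.

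### A. Which Networks Allow Localization

**Theorem V.1.** Let $\mathcal G$ be a bounded-degree family without property A, and let $L_*\ge1$. There are time-invariant plants on the graphs of $\mathcal G$, with common node dimensions and with uniformly bounded, uniformly Lipschitz derivatives, such that:

1. Each plant has a $1$-Lipschitz CLM vanishing at $0$.
2. For every $r$, there is $G\in\mathcal G$ on which no controller of range $r$ has a CLM that vanishes at $0$ and is $L_*$-Lipschitz on $W_{1/2}$.

*Proof.* See Appendix C.

Thus Theorem IV.1 holds with a size-independent radius on a bounded-degree family exactly when the family has property A.

### B. The Optimal Radius

**Theorem V.2.** Let $M\ge1$ and $0<\delta\le1/500$. On every graph $G$ of degree at most $D$, there is a time-invariant plant, with node dimensions depending only on $D$, such that:

1. It is $(3,\,s\mapsto32Ms)$-regular up to $\infty$ and has a $1$-Lipschitz CLM vanishing at $0$.
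2. If a controller of range $r$ has a CLM that vanishes at $0$ and is $(1+\delta)$-Lipschitz on $W_{1/2}$, then
$$r\ge\min\{\operatorname{diam}G,\ 10^{-5}M\delta^{-2}\}.$$

*Proof.* See Appendix C.

On bounded-degree trees and fixed-dimensional grids, this matches (3) in both $M$ and $\delta$. Letting $M\to\infty$ shows that a Lipschitz bound on the plant cannot replace the modulus $\omega$. Moreover, the plant with parameter $M$ is $\mathbf F_1(M\,\cdot)/M$, where $\mathbf F_1$ is the plant with $M=1$. For $\mathbf F_1$, the radius must therefore grow linearly with the disturbance amplitude. So the restriction to bounded disturbances in (4) cannot be dropped.

**Remark V.3.** Both obstructions are nonlinear effects. For a linear plant and a linear CLM, put $\tilde\Psi_a(w)=\Psi_a(\tau_aw)$, with pointwise weights $\tau_a(b)=\max\{0,1-\operatorname{dist}(a,b)/r\}$. The residual then has gain at most $\Lambda L/r$ on every graph.

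## VI. Future Work and Outlook

Ho's theorems also cover nonsmooth plants, plants with infinite memory, and a hypothesis in $\ell_1$. Ours do not. Our controllers may be time-varying, and we make no claim that the averages defining them are cheap to compute. We leave open whether the incremental $\ell_2$ gain can be nearly preserved, and whether the results extend to output feedback.

## VII. Conclusion

For smooth plants under bounded disturbances, nonlinear SLS can be restricted to finite-memory controllers with arbitrarily small loss in incremental $\ell_\infty$ gain and disturbance range. The CLM equation only has to be solved accurately in amplitude. Among bounded-degree families, uniform spatial localization is possible exactly under property A. On trees and grids, its worst-case radius has order $M\delta^{-2}$.

## References

[1] Y.-S. Wang, N. Matni, J. C. Doyle, "A system level approach to controller synthesis," arXiv:1610.04815.

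[2] N. Matni, Y.-S. Wang, J. Anderson, "Scalable system level synthesis for virtually localizable systems," *IEEE CDC*, 2017.

[3] S. Shin, Y. Lin, G. Qu, A. Wierman, M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

[4] C. Zhou, J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699.

[5] D. Ho, "A system level approach to discrete-time nonlinear systems," arXiv:2004.08004.

[6] L. Furieri, C. L. Galimberti, G. Ferrari-Trecate, "Neural system level synthesis: Learning over all stabilizing policies for nonlinear systems," *IEEE CDC*, 2022.

[7] C. L. Galimberti, L. Furieri, G. Ferrari-Trecate, "Parametrizations of all stable closed-loop responses: From theory to neural network control design," arXiv:2412.19280.

[8] N. H. Barbara, R. Wang, A. Megretski, I. R. Manchester, "React to surprises: Stable-by-design neural feedback control and the Youla-REN," arXiv:2506.01226.

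[9] L. Furieri, S. Han, A. Martin, J. Yu, J. Doyle, "Learning, adapting, and certifying control policies in system-level coordinates," arXiv:2612.12216.

[10] L. Conger, J. S. Li, E. Mazumdar, S. L. Brunton, "Nonlinear system level synthesis for polynomial dynamical systems," arXiv:2205.02187.

[11] L. Grüne, M. Sperl, "Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems," arXiv:2602.05020.

[12] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.* 40, 1934.

[13] G. Zames, L. Y. Wang, "Local-global double algebras for slow $H^\infty$ adaptation: Part I," *IEEE Trans. Automat. Control* 36, 1991.

[14] J. Špakula, J. Zhang, "Quasi-locality and property A," *J. Funct. Anal.* 278, 2020.

[15] S. Boyd, L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.* 32, 1985.

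[16] G. Yu, "The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space," *Invent. Math.* 139, 2000.

[17] N. Higson, J. Roe, "Amenable group actions and the Novikov conjecture," *J. Reine Angew. Math.* 519, 2000.

[18] P. Nowak, G. Yu, *Large Scale Geometry*, EMS, 2012.

## Appendix A. Proof of Theorem III.2

### A. Two Averaging Lemmas

Let $\xi$ have independent scalar coordinates, each uniform on $[-\sigma,\sigma]$. Given finitely supported probability measures $\mu_a$ on sites, $\mathbb E_a$ denotes expectation over $\xi$ and an independent center $c\sim\mu_a$. By causality, every integrand below involves finitely many coordinates.

**Lemma A.1.** Let $g$ be a measurable function of finitely many variables, with $|g(y+\xi)|,|g(y'+\xi)|\le\varepsilon_1$ for all $\xi$. Then
$$|\mathbb Eg(y+\xi)-\mathbb Eg(y'+\xi)|\le\frac{\varepsilon_1}{\sigma}\sum_l|y_l-y'_l|,$$
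where the sum runs over scalar coordinates.

*Proof.* Shifting one coordinate by $\theta$ changes the uniform density by at most $|\theta|/\sigma$ in $L^1$. Sum over the coordinates. ∎

**Lemma A.2.** Fix a site $a$. Let $Y^c,Y'^c$ be signals depending on $c$ and continuously on $\xi$. For constants $\kappa_b$, put $z_b=\mathbb E_bY^c_b-\kappa_b$ and $z'_b=\mathbb E_bY'^c_b-\kappa_b$. Suppose that, for all $b\in P(a)$ and all $\xi$, these values lie in the range of regularity and:

- $\|\mu_a-\mu_b\|_1\le\eta$;
- $|Y^c_b-Y'^c_b|\le H$ for all $c$;
- $|Y^c_b-z_b|\le s$ and $|Y'^c_b-z'_b|\le s$ for $c\in\operatorname{supp}\mu_a$.

Then
$$\big|f_a(z)-f_a(z')-\mathbb E_a[f_a(Y^c)-f_a(Y'^c)]\big|\le(\Lambda\eta+\omega(s))H .$$

*Proof.* Restrict all signals to $P(a)$. Let $J$ be the average of $Df_a$ along the segment from $z'$ to $z$, and $J^c$ its average from $Y'^c$ to $Y^c$. Then $|J|\le\Lambda$ and $|J-J^c|\le\omega(s)$ for $c\in\operatorname{supp}\mu_a$. The expression to be bounded equals
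$$J\big(z-z'-\mathbb E_a[Y^c-Y'^c]\big)+\mathbb E_a\big[(J-J^c)(Y^c-Y'^c)\big].$$
The $b$-th block of the first parenthesis is $(\mathbb E_b-\mathbb E_a)[Y^c_b-Y'^c_b]$, which has norm at most $\eta H$. The second term is at most $\omega(s)H$. ∎

### B. The Construction

**Step 1: a Lipschitz version of $\Psi$.** Assume $\varepsilon\le1$. Let $g$ be a scalar coordinate of $\Psi_a(w)-(w_a,0)$. On $W_1$,
$$|g(w)-g(w')|\le\lambda\|w-w'\|+\varepsilon,$$
with $\lambda=L$ for an input coordinate and $\lambda=L-1$ for a state coordinate. To see the latter, note that $g$ does not depend on $w_a$. Reset the corresponding coordinates of $w_a$ and $w'_a$ to the opposite values $\pm\|w-w'\|/2$, so that their difference has the sign of $g(w)-g(w')$. Then apply (2).

Let $\operatorname{sat}$ clip each coordinate to $[-1,1]$, and set
$$\hat g(w)=\inf_{w'\in W_1}\big\{g(w')+\lambda\|\operatorname{sat}(w)-w'\|\big\}.$$
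This function is $\lambda$-Lipschitz, and $g-\varepsilon\le\hat g\le g$ on $W_1$. It depends only on the times on which $g$ depends, since at other times $w'$ can be taken equal to $\operatorname{sat}(w)$.

Replacing every $g$ by $\hat g$ gives a causal $L$-Lipschitz operator $\Psi^1$, with $\Psi^{1,x}-\mathbf I$ strictly causal. On $W_1$, both $\Psi$ and $\Psi^1$ are bounded by $L+\varepsilon$, and
$$\|\Psi^1(w)-\Psi(w)\|\le\varepsilon,\qquad \|\Delta[\Psi^1](w)\|\le\varepsilon_1:=(\Lambda+2)\varepsilon .$$

**Step 2: parameters.** Choose $s\in(0,\delta/4]$ with $L\omega(s)\le\delta/12$, and put
$$\eta=\frac{\delta}{12\Lambda L},\qquad k=\big\lceil\max\{h(\eta/2),4/\eta\}\big\rceil,\qquad T=\Big\lceil\frac{4L(2k+1)}{s}\Big\rceil,\qquad \sigma=\frac{s}{8L},$$
$$r=2k+T,\qquad N=n(2r+1)(D+1)^r,\qquad \varepsilon_0=\frac{\sigma\delta}{12(\Lambda+2)N}\le\frac s8 .$$
Here $N$ bounds the number of scalar disturbance coordinates within distance $r$ of a site. If $\omega(s)=Ms$, the choice $s=\delta/(12LM)$ gives (3).

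For $a=(t,i)$, let $\mu_a$ be the product of the uniform measure on $\{t-k+1,\dots,t\}$ and the measure $\pi_i$ for tolerance $\eta/2$. It is supported within distance $k$ of $a$. For $b\in P(a)$,
$$\|\mu_a-\mu_b\|_1\le2/k+\eta/2\le\eta.$$

**Step 3: definition of $\tilde\Psi$.** Define tapers, acting on signals by pointwise multiplication, by
$$\tau_c(b)=\min\Big\{1,\max\Big\{0,\,1-\frac{\operatorname{dist}(b,c)-k}{T}\Big\}\Big\}. \tag{6}$$
They satisfy $|\tau_c(b)-\tau_{c'}(b)|\le\operatorname{dist}(c,c')/T$. Set
$$Y^c(w)=\Psi^1(\tau_cw+\xi),\qquad \kappa_a=\mathbb E\,\Psi^1_a(\xi),\qquad \tilde\Psi_a(w)=\mathbb E_aY^c_a(w)-\kappa_a .$$
Then $|\kappa_a|\le L\sigma+\varepsilon$. The map $\tilde\Psi$ is causal, $r$-local and $L$-Lipschitz, and it vanishes at $0$. Since $\tau_c(a)=1$ on $\operatorname{supp}\mu_a$, the operator $\tilde\Psi^x-\mathbf I$ is strictly causal. This proves (a).

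For (c), take $\bar w=\tau_aw$. It agrees with $w$ within distance $k\ge1/\delta$ of $a$, and
$$|\tilde\Psi_a(w)-\Psi_a(\bar w)|\le Lk/T+2L\sigma+2\varepsilon\le s\le\delta/4.$$

**Step 4: the residual.** Average the definition of $\Delta[\Psi^1]$ at $\tau_cw+\xi$, using $\mathbb E_a(\tau_cw+\xi)_a=w_a$. This gives
$$\Delta[\tilde\Psi]_a(w)=\big\{f_a(\tilde\Psi(w))-\mathbb E_af_a(Y^c(w))\big\}+\mathbb E_a\Delta[\Psi^1]_a(\tau_cw+\xi)+\kappa^x_a. \tag{7}$$
If $b\in P(a)$, $c\in\operatorname{supp}\mu_a$ and $c'\in\operatorname{supp}\mu_b$, then $\operatorname{dist}(c,c')\le2k+1$. Hence
$$|Y^c_b(w)-\tilde\Psi_b(w)|\le\frac{L(2k+1)}{T}\|w\|+3L\sigma+\varepsilon\le\frac s4\|w\|+\frac s2. \tag{8}$$

Let $w,w'\in W_{1-\delta/4}$. Since $\sigma\le\delta/4$, all arguments of $\Psi^1$ lie in $W_1$. Apply Lemma A.2 with $H=L\|w-w'\|$. The term in braces in (7) then has Lipschitz constant at most $(\Lambda\eta+\omega(s))L\le\delta/6$.

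For each $c\in\operatorname{supp}\mu_a$, the signals $\tau_cw$ and $\tau_cw'$ differ in at most $N$ coordinates. By Lemma A.1, the next term in (7) has Lipschitz constant at most $N\varepsilon_1/\sigma\le\delta/12$. The last term is constant, so (b) follows. ∎

## Appendix B. Proofs for Section IV

### A. Proof of Theorem IV.1

Substituting $z=\tilde\Psi(\hat w)+e$ into (1) gives $\hat w=\Gamma(\hat w,e)+w+v$, where
$$\Gamma(\hat w,e)=\Delta[\tilde\Psi](\hat w)+\mathbf F(\tilde\Psi(\hat w)+e)-\mathbf F(\tilde\Psi(\hat w)).$$
The operator $\Gamma$ is strictly causal and $(r+1)$-local, and $\Gamma(0,0)=0$. For $\hat w\in W_{1-\delta/4}$ and $\|e\|\le\nu$, its Lipschitz constant is at most $\delta/4+L\omega(\nu)\le\delta/2$ in $\hat w$, and at most $\Lambda$ in $e$.

If $|\hat w_b|\le1-\delta/4$ at all sites earlier than $a$, then
$$|\hat w_a|\le\delta/2+(\Lambda+1)\nu+1-\delta\le1-\delta/4.$$
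By induction on time, $\hat w,\hat w'\in W_{1-\delta/4}$. Locality now gives
$$|\hat w_b-\hat w'_b|\le\frac\delta2\max_{\operatorname{dist}(b,b')\le r+1}|\hat w_{b'}-\hat w'_{b'}|+|w_b-w'_b|+(\Lambda+1)\max_{\operatorname{dist}(b,b')\le1}|e_{b'}-e'_{b'}|. \tag{9}$$
Take the supremum over $b$ and use $(1-\delta/2)^{-1}\le1+\delta$. Together with $\|z-z'\|\le L\|\hat w-\hat w'\|+\|e-e'\|$, this proves (4).

For (5), fix $a$ and put $\theta_b=2^{-\operatorname{dist}(a,b)/(r+1)}$. These weights change by a factor of at most $2$ over distance $r+1$. Let $S=\sup_b\theta_b|\hat w_b-\hat w'_b|$, which is finite, and let $Q$ be the supremum in (5). Multiplying (9) by $\theta_b$ gives $S\le\delta S+2(\Lambda+2)Q$. Therefore
$$S\le4(\Lambda+2)Q,\qquad |z_a-z'_a|\le2LS+Q\le CQ.$$

If $e=0$, then $\|\hat w-w\|=\|\Delta[\tilde\Psi](\hat w)\|\le\delta/4$. The last assertion follows from Theorem III.2(a) and (c). ∎

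*Proof of Remark IV.5.* In Step 1, omit the clipping and take the infimum over $\ell_\infty$. In Step 2, also require $s\le1/\Lambda$. Then (7) and (8) give $\|\Delta[\tilde\Psi](w)\|\le\frac14\|w\|+\text{const}$ on $\ell_\infty$. Induction on time yields
$$\|\hat w\|\le\tfrac43\big(\|w\|+(\Lambda+1)\|e\|+\text{const}\big)$$
for all bounded perturbations, and $\|z\|\le L\|\hat w\|+\|e\|$. ∎

### B. Proof of Corollary IV.2

An exact CLM as in 1 satisfies Definition III.1 for every $\varepsilon$, so 1 implies 2. A fixed graph has the constant profile $\operatorname{diam}G$, so 2 implies 3 by Theorem IV.1.

Assume 3, and compose each CLM with clipping to $W_{1-\delta}$. At each site, this gives a bounded equi-Lipschitz family on a finite-dimensional cube. By Arzelà–Ascoli and a diagonal argument, all components converge along some sequence $\delta\to0$. The limit $\Phi$ is causal and $L$-Lipschitz on $W_1$, with $\Phi(0)=0$. Continuity of the $f_a$ gives $\Delta[\Phi]=0$. The recursion $u=\Phi^u(\operatorname{sat}(x-\mathbf F(x,u)))$ defines a causal controller that realizes $\Phi$ on $W_1$. ∎

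### C. Proof of Theorem IV.3

It suffices to construct, for each $R$, an exact CLM on $W_R$ that vanishes at $0$ and is Lipschitz in $\|\cdot\|$. We can then rescale $W_{2R}$ to $W_1$ and apply Theorem IV.1 with $\delta=\frac12$.

**Step 1: regularization.** The operator $\Delta=\Delta[\Psi]$ is strictly causal, so $\hat w=\Delta(\hat w)+w$ has a unique recursive solution. For $w\in\ell_p$, induction bounds the norm of every time truncation of $\hat w$ by $(\|w\|_p+\beta)/(1-\gamma)$. Thus $\hat w\in\ell_p$, and
$$\|\hat w-\hat w'\|_p\le\frac{\|w-w'\|_p+\beta}{1-\gamma}.$$
The map $\Phi=\Psi(\mathbf I-\Delta)^{-1}$ vanishes at $0$ and has residual $\Delta(\hat w)-\hat w+w=0$.

Put $\lambda=1+L/(1-\gamma)$ and $\varepsilon=\lambda\beta$. Every scalar coordinate $g$ of $\Phi-(\mathbf I,0)$ satisfies $|g(w)-g(w')|\le\lambda\|w-w'\|_p+\varepsilon$. Replace it by $\inf_{w'\in\ell_p}\{g(w')+\lambda\|w-w'\|_p\}$. As in Appendix A, this preserves the causality properties. With $L_1=\lambda+1$ and $\varepsilon_1=(\Lambda+2)\varepsilon$, the resulting map satisfies, on $\ell_p$,
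$$\|\Psi^1(w)-\Psi^1(w')\|\le L_1\|w-w'\|_p,\qquad \|\Psi^1(0)\|\le\varepsilon,\qquad \|\Delta[\Psi^1](w)\|\le\varepsilon_1 .$$

**Step 2: a correction signal.** Let $\mu_t$ be uniform on $\{t-k+1,\dots,t\}$. Take $\tau_c$ from (6) with $T\ge k$, and let $1_c$ be the indicator of $[c-k,c+k]$. For an auxiliary signal $y$, define
$$Y^c(w,y)=\Psi^1\big(\tau_cw+1_c(y+\xi)\big),\qquad \Theta_t(w,y)=\mathbb E_t\big[Y^c_t(w,y)-Y^c_t(0,0)\big],$$
$$\Omega(w,y)=\mathbf F(\Theta(w,y))+w+y-\Theta^x(w,y).$$
The windows are finite, so $\Theta$ and $\Omega$ are Lipschitz in $\|\cdot\|$. Both vanish at $(0,0)$, and $\Omega$ is strictly causal.

Put
$$K=L_1(2k+1)^{1/p},\qquad S_0=L_1Rk\,\frac{(10T)^{1/p}}{T}+3K\sigma+\varepsilon .$$
Centers in the supports of $\mu_t$ and $\mu_{t-1}$ differ by at most $k$. Their tapers differ by at most $k/T$, and only on a set of at most $10T$ times. So, as in (8), for $w\in W_R$ and $c\in\operatorname{supp}\mu_t$,
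$$|Y^c_{t-1}(w,y)-\Theta_{t-1}(w,y)|\le S_0+2K\|y\| .$$

The decomposition (7) holds for $\Omega$, with $\Theta$ in place of $\tilde\Psi$, the new argument of $\Psi^1$, and $\kappa_t=\mathbb E_tY^c_t(0,0)$. Since $|\kappa_t|\le K\sigma+\varepsilon\le S_0$,
$$\|\Omega(w,0)\|\le(\Lambda+1)S_0+\varepsilon_1. \tag{10}$$
By Lemmas A.1 and A.2, the Lipschitz constant of $\Omega(w,\cdot)$ on $W_\rho$ is at most
$$\frac{2\Lambda K}{k}+K\omega(S_0+2K\rho)+\frac{n(2k+1)\varepsilon_1}{\sigma}. \tag{11}$$

**Step 3: solving for the correction.** Since $p>1$, we can choose $k$ with $2\Lambda K/k\le\frac16$. Next choose $\rho>0$ with $K\omega(3K\rho)\le\frac16$. Then choose $\sigma$ small, then $\beta_0$ small, and finally $T$ large, so that (10) is at most $\rho/2$ and the last term of (11) is at most $\frac16$. Only $T$ depends on $R$. These choices give $S_0\le K\rho$, so (11) is at most $\frac12$.

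For $w\in W_R$, solve $y=\Omega(w,y)$ recursively. Induction on time gives $\|y\|\le\rho$. The solution $y(w)$ is causal and vanishes at $0$. It is Lipschitz, because $\Omega$ is Lipschitz in $w$ and $\frac12$-Lipschitz in $y$. By the definition of $\Omega$, the map $w\mapsto\Theta(w,y(w))$ has zero residual. It is the required CLM. ∎

## Appendix C. Proofs for Section V

Both proofs examine the first time step. Suppose a CLM vanishes at $0$ and is $L'$-Lipschitz on $W_{1/2}$. Since $x_0=w_0$, the first input $u_0(x_0)$ is $L'$-Lipschitz on $|x_0|\le\frac12$, and $u_0(0)=0$. Writing $x_1=f(x_0,u_0)+w_1$, the sign argument in Step 1 of Appendix A shows that
$$x_0\mapsto f(x_0,u_0(x_0))\quad\text{is }(L'-1)\text{-Lipschitz on }|x_0|\le\tfrac12. \tag{12}$$

For $M\ge1$, define $\varphi_M$ by $\varphi_M(0)=0$ and $\varphi_M'(s)=\min\{1,\max\{0,8Ms\}\}$. Then $\varphi_M(s)=0$ for $s\le0$, and $\varphi_M(s)\ge s-\frac1{16}$ for all $s$.

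We specify each plant by listing the components of $f$ at a node, which we call updates. Nodes of lower degree are padded with states whose update is $0$.

### A. Proof of Theorem V.1

Since property A fails, there is $\eta_0\in(0,1]$ with the following property. For every $r$, some $G\in\mathcal G$ admits no measures as in Definition II.2 with radius $r$ and tolerance $\eta_0$.

Let $A=4L_*/\eta_0$. Node $i$ has a scalar input $q_i$, states $\alpha_i$ and $\zeta_i$, and one state for each neighbor $j$. Their respective updates are
$$0,\qquad A\varphi_1(\alpha_i-q_i),\qquad A(q_i-q_j).$$
The centralized feedback $q_i=\max_j\alpha_j$ makes every update vanish. Then $x=w$, and the CLM is $1$-Lipschitz.

Fix $r$ and a corresponding $G$. Suppose a controller of range $r$ has a CLM that vanishes at $0$ and is $L_*$-Lipschitz on $W_{1/2}$. Let $q_i(\alpha)$ be its first input when $\alpha\in[-\frac12,\frac12]^V$ and all other initial states are zero.

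By (12), $q_i-q_j$ is $\eta_0/4$-Lipschitz for adjacent $i,j$. Also, with $\mathbf 1$ the all-ones vector,
$$\varphi_1\big(\tfrac12-q_i(\tfrac12\mathbf 1)\big)\le\frac{L_*}{2A}\le\frac18.$$
Hence $q_i(\frac12\mathbf 1)\ge\frac5{16}$, while $q_i(0)=0$.

Convolve each $q_i$ with the same smooth probability density supported in $(-\sigma,\sigma)^V$, and call the result $q_i^\sigma$. Define
$$g_i=\int_0^{1/2-\sigma}\nabla q_i^\sigma(s\mathbf 1)\,ds\in\mathbb R^V .$$
This vector is supported within distance $r$ of $i$. For small $\sigma$, continuity gives
$$\|g_i\|_1\ge\langle g_i,\mathbf 1\rangle=q_i^\sigma\big((\tfrac12-\sigma)\mathbf 1\big)-q_i^\sigma(0)\ge\tfrac14.$$
A Lipschitz constant in the maximum norm bounds the gradient in the $1$-norm. So $\|g_i-g_j\|_1\le\eta_0/8$ for adjacent $i,j$.

The probability measures $\pi_i(l)=|g_i(l)|/\|g_i\|_1$ therefore satisfy
$$\|\pi_i-\pi_j\|_1\le\frac{2\|g_i-g_j\|_1}{\|g_i\|_1}\le\eta_0 .$$
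This contradicts the choice of $G$. ∎

### B. Proof of Theorem V.2

**The plant.** Identify $\mathbb C$ with $\mathbb R^2$. Write $\iota$ for the imaginary unit and $|\cdot|_2$ for the modulus. Put
$$\rho=56\delta/M,\qquad \psi(q)=\rho\,(e^{\iota q/\rho}-1).$$
Node $i$ has inputs $q_i\in\mathbb R$ and $y_i\in\mathbb C$. Let $E_i=y_i-\psi(q_i)$. The states of node $i$ are:

- $\alpha_i$, with update $0$;
- $\zeta_i$, with update $\varphi_M(\alpha_i-q_i)$;
- two complex states, with updates $M\rho\,\psi(\operatorname{Re}E_i)$ and $M\rho\,\psi(\operatorname{Im}E_i)$;
- for each neighbor $j$, states with updates $q_i-q_j$, $\;y_i-y_j$, and $M^{-1}\tanh(M\zeta_i)\tanh(M(q_i-q_j))$.

Since $M\rho\le1$, every real update has a gradient of $1$-norm at most $3$. The derivatives of the three kinds of nonlinear update have Lipschitz constants at most $32M$, $5M$ and $9M$, respectively. The centralized feedback $q_i=\max_j\alpha_j$, $y_i=\psi(q_i)$ makes every update vanish and gives a $1$-Lipschitz CLM. This proves assertion 1.

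**Consequences of gain $1+\delta$.** Take a controller as in assertion 2 with $r<\operatorname{diam}G$. Choose a shortest path of length $r+1$, and label its nodes $0,\dots,r+1$. Use the initial state with $\alpha_0=s\in[0,\frac12]$ and all other coordinates zero.

The first inputs $q_i(s),y_i(s)$ are Lipschitz and vanish at $s=0$. The range constraint gives $q_{r+1}\equiv0$. By (12), each real update is $\delta$-Lipschitz in $s$. Hence, for almost every $s$,
$$|q_i'-q_{i+1}'|\le\delta,\qquad |y_i'-y_{i+1}'|_2\le2\delta,\qquad |y_i'-\iota e^{\iota q_i/\rho}q_i'|_2\le\frac{2\delta}{M\rho}=\frac1{28}. \tag{13}$$
For the last bound, $|\psi'|_2=1$ shows that the real and imaginary parts of $E_i'$ are each at most $\sqrt2\,\delta/(M\rho)$ in absolute value.

Next, perturb the initial value of $\zeta_i$, apply (12) to the $\tanh$ update, and let the perturbation tend to zero. Continuity of the inputs gives $|\tanh(M(q_i-q_{i+1}))|\le\delta$. Thus, for all $s$,
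$$|q_i(s)-q_{i+1}(s)|\le2\delta/M=\rho/28. \tag{14}$$
Finally, (12) gives $\varphi_M(\frac12-q_0(\frac12))\le\delta/2$, so $q_0(\frac12)\ge\frac38$.

**A slowly decreasing potential.** Define
$$U_i=\max_{0\le s\le1/2}\big(q_i(s)-s/4\big)\ge0 .$$
Then $U_0\ge\frac14$ and $U_{r+1}=0$. Let $B=\lfloor1/(56\delta)\rfloor$. We claim that
$$U_j\ge U_i-\rho\qquad\text{whenever } i\le j\le\min\{i+B,r+1\}. \tag{15}$$

This is clear if $U_i=0$. Otherwise, let $s^*>0$ be the smallest maximizer for $U_i$. Then $\int_s^{s^*}(q_i'-\frac14)>0$ for every $s<s^*$. So there are points $s$ arbitrarily close to $s^*$ at which $q_i'(s)>\frac14$ and (13) holds along the whole path. At such a point, for $i\le l\le j$,
$$|e^{\iota q_i/\rho}-e^{\iota q_l/\rho}|_2\;q_i'\le|y_i'-y_l'|_2+\tfrac2{28}+|q_i'-q_l'|\le3B\delta+\tfrac1{14}\le\tfrac18 .$$
It follows that $|e^{\iota(q_i-q_l)/\rho}-1|_2\le\frac12$. Hence the phase $(q_i-q_l)/\rho$ lies within distance $1$ of $2\pi\mathbb Z$.

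This phase is $0$ at $l=i$. By (14), it changes by at most $1/28$ when $l$ increases by one, so it stays in $[-1,1]$. Thus $|q_i(s)-q_j(s)|\le\rho$. Letting $s\to s^*$ proves (15).

Applying (15) along the path gives
$$\tfrac14\le\rho\,\lceil(r+1)/B\rceil\le\rho\,(r/B+1).$$
Since $\rho\le\frac18$ and $B\ge1/(112\delta)$,
$$r\ge\frac{B}{8\rho}\ge\frac{M}{50176\,\delta^2}\ge10^{-5}M\delta^{-2}.\qquad∎$$
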